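# Public Knowledge Pooling: Hierarchies, Consensus, and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong proposed that an agent who shares her knowledge passes on the formulas she knows, instead of her information partition. We determine what sequences of such calls *guarantee*, that is, achieve on every initial model. Calls are public, and messages are epistemic formulas without distributed knowledge (infinitary ones if the model is infinite). We prove that the static guarantees of a call sequence are exactly the consequences of one preorder on the agents. This preorder is computed in polynomial time by a form of gossip in which calls create new secrets. Three agents can call one another around a cycle any number of times without guaranteeing consensus. With high probability, $n$ agents calling uniformly at random need $2^{\Theta(n)}$ calls to guarantee it, against an expected $O(n\log n)$ when partitions are shared. Finally, for four or more agents the logic of these calls is undecidable, and its logic over finite models is not recursively axiomatizable.

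## 1 Motivation

If colleagues keep telling one another all they know, when can they be sure to know the same things? Who is better informed than whom along the way?

When sharing means intersecting partitions [1, 4], the theory of gossip [14] answers both questions. Each agent starts with one secret, her partition, and we follow the secrets along the calls. Dong [8] argues that agents can only pass on formulas they know. Her paper ends by asking how this *knowledge pooling* relates to social hierarchies and to consensus, and it leaves decidability open.

Following the initial secrets is no longer enough, because a call can destroy the means of expressing them.

**Example 1.1 (Lost Vocabulary).** There are five states. The atom $p$ holds at $s_1$ and $s_3$, and $q$ holds at $s_5$. The partitions are:

- $a$: $\{s_1,s_2,s_5\},\{s_3,s_4\}$;
- $b$: $\{s_1,s_2\},\{s_3,s_4\},\{s_5\}$;
- $c$: $\{s_1,s_4\},\{s_2,s_3\},\{s_5\}$.

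At $s_1$, agent $b$ knows that $a$ considers $q$ possible. This is false at $s_4$, so a call from $b$ teaches $c$ that $p$.

Suppose instead that $c$ first calls $a$. The cells of $a$ become singletons. Now $s_1$ and $s_3$ satisfy the same formulas, and so do $s_2$ and $s_4$. The partitions of $b$ and $c$ have not changed, yet a call from $b$ teaches $c$ nothing.

> **Research Question:** What does a sequence of calls guarantee when agents can only say what they know?

We divide it in two.

1. Which hierarchies does a given sequence enforce, and when does it enforce consensus?
2. Can reasoning about the outcomes of different sequences be automated?

Section 2 fixes the semantics of public calls. Section 3 answers the first question for every sequence and any number of agents, and gives a negative answer to the second for four or more agents. Section 4 contains the main proofs. Section 5 discusses earlier work and Section 6 concludes.

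## 2 Theory of Knowledge Sharing

### 2.1 Static Information

Fix a countably infinite set of atoms and a set $\mathcal I$ of $n\ge2$ agents. A *call* is an expression $a\triangleright b$ with $a\neq b$. Its sender is $a$ and its receiver is $b$.

**Definition 2.1 (Language).** The language $\mathcal L$ is given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_i\varphi\mid C_G\varphi\mid[a\triangleright b]\varphi .$$
A formula is *static* if it contains no call, and *basic* if it also contains no $C_G$. We write $\hat K_i$ for $\neg K_i\neg$, and $[\sigma]$ for the string of modalities of a finite call sequence $\sigma$.

**Definition 2.2 (Models).** A model $M=\langle W,\{R_i\}_{i\in\mathcal I},V\rangle$ has a non-empty set of states, an equivalence relation for each agent, and a valuation. Knowledge $K_i$ and common knowledge $C_G$ have their usual truth conditions.

We use standard facts about bisimulation [5], also for structures whose relations are indexed by a set other than $\mathcal I$. A *morphism* is a bounded morphism: a map $h$ that preserves the truth values of atoms and satisfies $h(R_i[w])=R_i[h(w)]$. A structure is *contracted* if distinct states are never bisimilar. The quotient of a structure by bisimilarity is its *contraction*, and the quotient map is a morphism.

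### 2.2 Knowledge Sharing: Public Calls

**Definition 2.3 (Updated Model).** Put $w\equiv_a v$ if $v$ is bisimilar to some state in $R_a[w]$. The model $M|_{a\triangleright b}$ is obtained from $M$ by replacing $R_b$ with $R_b\cap{\equiv_a}$, and
$$M,w\models[a\triangleright b]\varphi\quad\text{iff}\quad M|_{a\triangleright b},w\models\varphi .$$

The relation $\equiv_a$ is the preimage of $a$'s relation in the contraction, so it is an equivalence relation. In a contracted model it equals $R_a$, and a call simply intersects two relations. The result need not be contracted, as Example 1.1 shows.

**Lemma 2.4.**

1. A morphism $h:M\to N$ is also a morphism $M|_{a\triangleright b}\to N|_{a\triangleright b}$. Hence morphisms preserve the truth values of all formulas.
2. If $w\equiv_av$, then $a$ knows the same formulas at $w$ and $v$. Conversely, if $M$ is finite and $a$ knows the same basic formulas at $w$ and $v$, then $w\equiv_av$.

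*Proof.* (1) Two states are bisimilar iff their images are. Thus $w\equiv_av$ iff $h(w)\equiv_ah(v)$, and the morphism condition for $R_b$ restricts to $R_b\cap{\equiv_a}$. Preservation of truth follows by induction on formulas.

(2) The first claim follows from (1), applied to the quotient map. In a finite model every bisimilarity class is defined by a basic formula. So the $\equiv_a$-class of $w$ is defined by a basic formula, which $a$ knows at $w$. If she knows it at $v$, it is true at $v$. ∎

On finite models, then, the receiver learns exactly which formulas the sender knows, for any message language between the basic one and $\mathcal L$. On infinite models Definition 2.3 corresponds to infinitary messages.

Two points relate this to [8]. First, Definition 2.4 there changes only the receiver's current cell, whereas the axiom $\mathsf{Int}^-$ and the proof of Lemma 2.6 there use the uniform update $R_b\cap{\equiv_a}$. We study the uniform update, in which everyone knows that the call takes place. Second, as in the system **IKS** of [8], our language has no distributed knowledge operator.

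A *vocabulary* of a structure is a set of atoms outside which all atoms are false everywhere. The *product* of a family of structures with pairwise disjoint vocabularies has tuples as states and componentwise relations. Each atom is evaluated in its own component.

**Lemma 2.5.** For such a product, $(\prod_kM_k)|_\sigma=\prod_k(M_k|_\sigma)$. A formula in the vocabulary of $M_k$ holds at a tuple iff it holds at its $k$-th component.

*Proof.* Each projection is a morphism with respect to the vocabulary of its factor, so bisimilar tuples have bisimilar components. Conversely, a product of bisimulations is a bisimulation. Hence bisimilarity, $\equiv_a$ and calls all act componentwise. The second claim follows by induction on formulas. ∎

## 3 Guaranteed Knowledge Pooling

### 3.1 Hierarchies: Gossip with Renewed Secrets

We describe a gossip process that makes no reference to models. In a poset, a *down-set* is a downward closed subset, and ${\downarrow}x=\{y:y\le x\}$.

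**Definition 3.1 (Configuration).** A configuration $\kappa$ consists of a finite poset $P$ of *secrets* and a non-empty down-set $X_i\subseteq P$ for each agent $i$. Every secret $x$ must have a *source*, that is, an agent $i$ with $X_i={\downarrow}x$. The *hierarchy* of $\kappa$ is the preorder given by $i\preceq j$ iff $X_i\subseteq X_j$.

In the initial configuration, $P=\mathcal I$ is an antichain and $X_i=\{i\}$.

**Definition 3.2 (Updated Configuration).** For a call $a\triangleright b$, put $X'_b=X_a\cup X_b$ and $X'_i=X_i$ for $i\ne b$.

1. If every secret still has a source, the next configuration is $\langle P,\{X_i'\}\rangle$.
2. Otherwise the call is *lossy*. Exactly one secret $r$ has lost its last source, and $X_b={\downarrow}r$. Let $\Delta\subseteq P$ be the least set containing $r$ such that
$$x\in\Delta\text{ and }x\not\le y\quad\text{imply}\quad y\in\Delta .$$
The next configuration has the poset
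$$Q=\{X_i':X_i'\subseteq\Delta\}\cup\{{\downarrow}y:y\in P\setminus\Delta\},$$
ordered by inclusion, and the sets $X_i''=\{Y\in Q:Y\subseteq X_i'\}$.

We write $\kappa_\sigma$ for the configuration reached from the initial one by $\sigma$, and $\preceq_\sigma$ for its hierarchy.

After a lossy call, each combination of secrets held inside $\Delta$ becomes a secret in its own right. A newly promoted combination cannot be acquired by collecting its old parts.

**Lemma 3.3.**

1. In a lossy call, $\Delta$ is a down-set, every $y\notin\Delta$ lies above all of $\Delta$, and ${\downarrow}r\notin Q$. If $X_i'\not\subseteq\Delta$, then $X_i'=\bigcup\{{\downarrow}y:y\in X_i'\setminus\Delta\}$.
2. The result of a lossy call is a configuration, and $\bigcup X_i''=X_i'$. Hence $X_i''\subseteq X_j''$ iff $X_i'\subseteq X_j'$.
3. After any call $a\triangleright b$ we have $a\preceq b$. A relation $i\preceq j$ survives the call if $i\ne b$, or if $a\preceq j$ held as well.

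*Proof.* (1) is immediate from the definitions. For (2), every member of $Q$ is some $X_i'$, so it has a source. The equation is trivial if $X_i'\subseteq\Delta$, and otherwise it follows from (1). By (2), it suffices to check (3) on the sets $X_i'$, where it is clear. ∎

Distinct secrets have distinct sources, so there are never more than $n$ of them. Thus $\preceq_\sigma$ is computable in time polynomial in $n$ and $|\sigma|$.

A model *respects* a preorder $\preceq$ if $R_j\subseteq R_i$ whenever $i\preceq j$.

**Theorem 3.4 (Hierarchy Theorem).** For every call sequence $\sigma$ and static formula $\varphi$, the following are equivalent:

1. $[\sigma]\varphi$ is valid;
2. $[\sigma]\varphi$ is valid on finite models;
3. $\varphi$ is valid on the models that respect $\preceq_\sigma$.

The implication from (3) to (1) holds for all $\varphi\in\mathcal L$.

The proof is in Section 4.1.

**Corollary 3.5.** If $i\preceq_\sigma j$, then $[\sigma](K_i\psi\to K_j\psi)$ is valid for every $\psi$. Otherwise $[\sigma](K_ip\to K_jp)$ fails in a finite model. Moreover, there is a single infinite pointed model in which, for all $\sigma,i,j$, agent $j$ knows everything $i$ knows after $\sigma$ iff $i\preceq_\sigma j$.

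*Proof.* The first claim is immediate. For the second, take two states that differ on $p$. Let $R_k$ be universal if $k\preceq_\sigma j$, and the identity otherwise. This model respects $\preceq_\sigma$ and refutes $K_ip\to K_jp$, so Theorem 3.4 applies.

The countermodels built in Section 4.1 have finite vocabularies. Choose one for each of the countably many triples with $i\not\preceq_\sigma j$, make the vocabularies disjoint, and apply Lemma 2.5 at the tuple of refuting states. ∎

### 3.2 Consensus: Planned and Random Calls

A sequence $\sigma$ *guarantees consensus* in $G$ if $[\sigma](K_i\psi\to K_j\psi)$ is valid for all $i,j\in G$ and all $\psi$. We omit $G$ when it is $\mathcal I$. By Corollary 3.5, this happens exactly when all members of $G$ hold the same secrets in $\kappa_\sigma$. In that case Theorem 3.4 also makes $[\sigma](K_i\psi\to C_G\psi)$ valid for $i\in G$.

**Example 3.6 (Knowledge Resolution).** Dong's protocol for $G=\{a_1,\dots,a_k\}$ is
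$$a_1\triangleright a_2,\ \dots,\ a_{k-1}\triangleright a_k,\ a_k\triangleright a_{k-1},\ \dots,\ a_2\triangleright a_1 .$$
By Lemma 3.3(3), the first half puts $a_k$ above all of $G$, and the second half raises everyone in $G$ to her level. So the protocol guarantees consensus in $G$. For our semantics, this proves the claim about common knowledge in footnote 2 of [8].

**Example 3.7 (Lost Vocabulary, Cont'd).** Let three agents repeat the round
$$a\triangleright b,\quad c\triangleright a,\quad b\triangleright c .$$
Under intersection, five calls give everyone the same partition.

In our process, the first call leaves $X_a=\{x\}$, $X_b=\{x,y\}$ and $X_c=\{z\}$, with $x<y$ as the only strict inequality. The second call removes the source of $x$. Here $\Delta=P$, and the new secrets are $\{z\}$, $\{x,z\}$ and $\{x,y\}$. This is the previous configuration with $c,a,b$ in the roles of $a,b,c$, and the third call plays the role of the second. The pattern repeats forever, so no number of rounds guarantees consensus.

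Each fixed finite model does reach consensus eventually, since its relations can shrink only finitely often. There is no uniform bound, and the model of Corollary 3.5 never reaches it.

For large groups, a long delay is typical.

**Theorem 3.8 (Random Calls).** Draw calls independently and uniformly from the $n(n-1)$ possibilities. Let $\tau_n$ be the least $t$ such that the first $t$ calls guarantee consensus. There is a constant $c>0$ such that
$$\Pr\big(e^{cn}\le\tau_n\le e^{3n}\big)\to1\qquad(n\to\infty).$$
If calls intersect partitions instead, the corresponding time has expectation $O(n\log n)$.

### 3.3 Comparing Protocols

Theorem 3.4 and the filtration in its proof make validity decidable for formulas $[\sigma]\varphi$ with $\varphi$ static. The full language can also compare different sequences on the same model.

**Theorem 3.9 (Undecidability).** Let $n\ge4$. On every class of models that contains all finite models, validity is undecidable, even for formulas without common knowledge. The formulas valid on finite models are not recursively enumerable.

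## 4 Completeness, Convergence, and Undecidability

### 4.1 Soundness and Completeness of the Hierarchy

We first give configurations a semantic meaning.

**Definition 4.1 (Realization).** For a poset $P$, a *$P$-model* is a structure $A=\langle W,\{T_x\}_{x\in P},V\rangle$ of equivalence relations with $T_y\subseteq T_x$ whenever $x\le y$. For non-empty $X\subseteq P$, put $T_X=\bigcap_{x\in X}T_x$.

- For a family $Q$ of non-empty down-sets, ordered by inclusion, $A^Q$ is the $Q$-model $\langle W,\{T_Y\}_{Y\in Q},V\rangle$.
- For a configuration $\kappa$ on $P$, $A^\kappa$ is the model $\langle W,\{T_{X_i}\}_{i\in\mathcal I},V\rangle$.

If $A$ is contracted, we call $A^\kappa$ a *realization* of $\kappa$.

A realization respects the hierarchy of $\kappa$. It is also contracted, because every $T_x$ is the relation of a source of $x$. Consequently
$$A^\kappa|_{a\triangleright b}=\langle W,\{T_{X_i'}\}_{i\in\mathcal I},V\rangle .\tag{$*$}$$
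If a call from $\kappa$ to $\kappa'$ is not lossy, this model is $A^{\kappa'}$. The next lemma treats lossy calls.

**Lemma 4.2.** Let a lossy call $a\triangleright b$ lead from $\kappa$ to $\kappa'$, with the notation of Definition 3.2. Let $A$ be a contracted $P$-model and $h:A^Q\to N$ a morphism of $Q$-models. Then $h$ is a morphism $A^\kappa|_{a\triangleright b}\to N^{\kappa'}$.

*Proof.* We claim that $Z=\ker h\cap T_\Delta$ is a bisimulation on $A$. It is reflexive and respects atoms. For $x\in\Delta$, related states have the same $T_x$-class, so a move is matched by the same move. For $y\notin\Delta$ we have ${\downarrow}y\in Q$, so $T_y$-moves can be matched within $\ker h$. The matched states are $T_\Delta$-related because $T_y\subseteq T_\Delta$. This proves the claim. Since $A$ is contracted, $h$ is injective on each $T_\Delta$-class.

Now use $(*)$. If $X_i'\subseteq\Delta$, then $X_i'$ is the greatest member of $X_i''$, and the morphism condition for $i$ is part of the hypothesis.

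Suppose $X_i'\not\subseteq\Delta$. The forth condition holds because $T_{X_i'}\subseteq T_Y$ for all $Y\in X_i''$. For the back condition, let $z$ be $i$-related to $h(w)$ in $N^{\kappa'}$. For each $y\in X_i'\setminus\Delta$, choose $v_y\in T_y[w]$ with $h(v_y)=z$. All these states lie in $T_\Delta[w]$, so they are one state $v$. By Lemma 3.3(1), $v\in T_{X_i'}[w]$. ∎

For completeness we must run calls backwards. The first tool is additive secret sharing [16].

Let $Q$ be any family of non-empty down-sets of $P$, and let $N=\langle W,\{S_Y\}_{Y\in Q},V\rangle$ be a finite $Q$-model. Choose maps $c_Y:W\to\mathbb Z_{|W|}$ with kernel $S_Y$. Define a $P$-model $\hat N$ as follows. A state is a pair $(w,s)$, where $s$ has a *share* $s_{Y,x}\in\mathbb Z_{|W|}$ for every $Y\in Q$ and every maximal element $x$ of $Y$, subject to
$$\sum_{x\in\max Y}s_{Y,x}=c_Y(w).$$
Write $s_x$ for the tuple of shares with second index $x$. Two states are $T_x$-related if they agree on $s_y$ for all $y\le x$. Atoms are evaluated at $w$.

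**Lemma 4.3.** The projection $(w,s)\mapsto w$ is a surjective morphism $\hat N^Q\to N$.

*Proof.* Surjectivity is clear. States related by $T_Y$ agree on all shares of $c_Y$, which gives the forth condition.

For the back condition, let $wS_Yw'$. If $Y'\subseteq Y$, then $c_{Y'}(w)=c_{Y'}(w')$, and we keep the shares of $Y'$. If $Y'\not\subseteq Y$, some maximal element of $Y'$ lies outside the down-set $Y$. We adjust its share so that the sum becomes $c_{Y'}(w')$. No $s_y$ with $y\in Y$ has changed. ∎

The shares in $\hat N$ need not be expressible by formulas. The next lemma makes them expressible before a lossy call, by means that the call destroys.

**Lemma 4.4 (Reversal Lemma).** Consider a lossy call, with $P,r,\Delta,Q$ as in Definition 3.2. Let $N$ be a finite contracted $Q$-model with a finite vocabulary. Then there are a finite contracted $P$-model $A$, a finite $Q$-model $F$ with a fresh finite vocabulary, and a surjective morphism $A^Q\to N\times F$.

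*Proof.* **Construction.** By the definition of $\Delta$, we can arrange it as a tree with root $r$ in which each $y\ne r$ has a parent $\pi(y)$ with $\pi(y)\not\le y$. Starting from the leaves, define finite sets
$$O_y=\{\text{tuples of shares with second index }y\}\times\{0,1\}\times\prod_{\pi(z)=y}O_z\qquad(y\in\Delta).$$

A state of $A$ consists of a state $(w,s)$ of $\hat N$ together with a bit $\epsilon_y$ and a value $g_y\in O_y$ for each $y\in\Delta$. The *record* of $y\in\Delta$ is
$$o_y=\big(s_y,\epsilon_y,(g_z)_{\pi(z)=y}\big)\in O_y,$$
and we admit only states with
$$g_y\ne o_y\quad\text{for all }y\in\Delta .$$
The constraint for $y$ can always be met by choosing $\epsilon_y$. This bit occurs in no other record or constraint. For $y\notin\Delta$, put $o_y=s_y$.

Two states are $T_x$-related if they agree on $o_y$ for all $y\le x$ and, when $x\not\le r$, also on $g_r$. This defines a $P$-model. The atoms of $N$ are evaluated at $w$, and each value of $g_r$ is named by a fresh atom.

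Let $F$ have domain $O_r$, with the same names. Its relation for $Y$ is universal if $Y\subseteq{\downarrow}r$, and the identity otherwise.

**The morphism.** Send a state to $(w,g_r)$. This map is surjective, and the forth condition follows from Lemma 4.3.

For the back condition, let $(w',g')$ be $Y$-related to $(w,g_r)$. By Lemma 4.3, choose shares for $w'$ that leave $s_y$ unchanged for $y\in Y$. Replace $g_r$ by $g'$ and keep all other $g_y$. Keep $\epsilon_y$ for $y\in\Delta\cap Y$, and choose the other bits to meet their constraints.

The records of all $y\in Y$ are unchanged. For $y\in\Delta\cap Y$, so is $g_y$: if $r\in Y$, then $Y\not\subseteq{\downarrow}r$ because ${\downarrow}r\notin Q$, and hence $g'=g_r$. The new state is therefore admissible and $T_Y$-related to the old one.

**Contractedness.** For $y\in\Delta$, the values of $g_y$ on the $T_y$-class of a state are exactly
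$$O_y\setminus\{o_y\}.$$
Indeed, $o_y$ is constant on the class and is excluded by the constraint. If $y=r$, any other value may be substituted for $g_r$ without changing a record. If $y\ne r$, substitute the value and choose $\epsilon_{\pi(y)}$ again. The only record that changes is that of $\pi(y)$, and $\pi(y)\not\le y$.

Let $Z$ be bisimilarity on $A$. By what we just showed, if $Z$ preserves $g_y$, then it preserves $o_y$, and hence $g_z$ for each child $z$ of $y$. It preserves $g_r$, which is named by atoms. By induction along the tree, it preserves $g_y$ and $o_y$ for all $y\in\Delta$.

Now project $Z$ to the $w$-components. The resulting relation on $N$ is reflexive and respects atoms. For $Y\subseteq\Delta$, related states have equal $c_Y$, so they have the same $S_Y$-class. For $Y={\downarrow}y$ with $y\notin\Delta$, an $S_Y$-move can be lifted to a $T_y$-move, matched by $Z$, and projected back. The projected relation is thus a bisimulation, and so it is the identity.

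Hence $Z$ preserves $w$. The only remaining coordinates are the $s_y$ with $y\notin\Delta$. Each consists of the single share $c_{{\downarrow}y}(w)$. So $Z$ is the identity. ∎

*Proof of Theorem 3.4.* (3)⇒(1). We show by induction on $\sigma$ that $M|_\sigma$ has a morphism to a realization of $\kappa_\sigma$. For the empty sequence, take the contraction of $M$. For a call that is not lossy, use Lemma 2.4(1) and $(*)$. For a lossy call, also apply Lemma 4.2 with $N$ the contraction of $A^Q$. Realizations respect the hierarchy and morphisms preserve truth, so (1) follows for any $\varphi\in\mathcal L$.

(1)⇒(2) is trivial.

(2)⇒(3). Suppose that $\varphi$ fails in a model respecting $\preceq_\sigma$. Let $\Sigma$ consist of the subformulas of $\varphi$, together with $K_iC_G\psi$ for each subformula $C_G\psi$ and $i\in G$. Identify states that agree on $\Sigma$. Relate two classes by $R_j$ if they agree on all $K_i\psi\in\Sigma$ with $i\preceq_\sigma j$. This filtration gives a finite model $N$, with a finite vocabulary, that respects $\preceq_\sigma$ and refutes $\varphi$.

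Regard $N$ as a model over the family $\{X_i:i\in\mathcal I\}$ of $\kappa_\sigma$. Form $\hat N$ and name each of its states by a fresh atom. The result is contracted. By Lemma 4.3, it gives a finite realization of $\kappa_\sigma$ that refutes the static formula $\varphi$.

Now go backwards through $\sigma$. Let a call $\alpha$ lead from $\kappa$ to $\kappa'$, and suppose that $\psi$ fails in a finite realization $N^{\kappa'}$. Take its vocabulary to be finite and to contain the atoms of $\psi$. We show that $[\alpha]\psi$ fails in a finite realization of $\kappa$, again with a finite vocabulary.

If $\alpha$ is not lossy, take $N^\kappa$. Otherwise take $A$ and $F$ from Lemma 4.4. Lemma 4.2 gives a surjective morphism
$$A^\kappa|_\alpha\to(N\times F)^{\kappa'}=N^{\kappa'}\times F^{\kappa'}.$$
By Lemmas 2.5 and 2.4, $\psi$ fails in $A^\kappa|_\alpha$. After $|\sigma|$ steps we have a finite model refuting $[\sigma]\varphi$. ∎

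### 4.2 Convergence of Random Calls

An agent is *reached* from a set $U$ if she belongs to $U$ or a chain of calls, at increasing times, leads from $U$ to her. A secret is *private* if exactly one agent holds it.

**Lemma 4.5.**

1. An agent with a private secret continues to have one while she takes part in no call.
2. After a call between two agents with private secrets, every agent is a source.
3. Start from any configuration in which $k$ has a private secret. If later $i$ has been reached from $k$ and $j$ has not, then $i\not\preceq j$.

*Proof.* (1) Her private secret $x$ keeps its source. After a lossy call, ${\downarrow}x$ belongs to $Q$ and is private to her.

(2) The receiver is the only source of her private secret $r$. This secret is maximal, since a source of a larger one would be another holder of $r$. The sender's private secret enlarges the receiver's set, so the call is lossy. Maximality gives $\Delta=P$, so $Q$ consists of all the sets $X_i'$.

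(3) Let $\tilde X_i$ be the set that $i$ would hold if calls only took unions. By Lemma 3.3(2) and induction, at each time there is a union-preserving map sending every $X_i$ to $\tilde X_i$. So $i\preceq j$ implies $\tilde X_i\subseteq\tilde X_j$. The private secret of $k$ lies in $\tilde X_i$ iff $i$ has been reached from $k$. ∎

Put $\delta=1/1000$ and $L=2002$. Call a configuration *scattered* if at least $\delta n$ agents have private secrets. Call an event *overwhelming* if it fails with probability at most $e^{-cn}$ for all large $n$, where $c>0$ and the threshold on $n$ do not depend on the configuration.

We use McDiarmid's inequality [17]. If a function of $m$ independent variables changes by at most $d$ when one variable changes, then it falls at least $\lambda$ below its mean with probability at most $\exp(-2\lambda^2/(md^2))$.

In a window of $Ln$ random calls, let $\mathrm{out}(U)$ be the set of agents reached from $U$. Let $\mathrm{in}(U)$ be the set of agents from which some member of $U$ is reached.

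**Lemma 4.6.** For every $\eta>0$ there is $\eta'>0$ such that the following is overwhelming: every $U$ with $|U|\le\eta'n$ satisfies $|\mathrm{out}(U)|\le\eta n$ and $|\mathrm{in}(U)|\le\eta n$.

*Proof.* Put $m=\lfloor\eta n/(4e^L)\rfloor$ and $f(k)=k(k+1)\cdots(k+m-1)$. Fix a non-empty $U$ with $|U|\le m$. When $k$ agents have been reached, the next call adds one with probability at most $k/n$. Also $f(k+1)=(1+m/k)f(k)$. Hence
$$\mathbb E\,f(|\mathrm{out}(U)|)\le(1+m/n)^{Ln}f(|U|)\le(2me^L)^m .$$
Since $f(k)\ge k^m$, Markov's inequality gives $\Pr(|\mathrm{out}(U)|>\eta n)\le2^{-m}$.

Choose $\eta'$ so small that, for large $n$, we have $\eta'n\le m$ and there are at most $2^{m/2}$ sets of size at most $\eta'n$. A union bound proves the claim for $\mathrm{out}$. Reversing time and the direction of all calls proves it for $\mathrm{in}$. ∎

**Lemma 4.7.** From a scattered configuration, it is overwhelming that one of the next $Ln$ calls produces a scattered configuration.

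*Proof.* Fix a set $B$ of $\lceil\delta n\rceil$ agents with private secrets. Divide the window into phases I, II and III, of lengths $2000n$, $n$ and $n$. We show that four events are overwhelming.

(a) *At least $n/2$ agents are reached from $B$ in phase I.* Until that happens, each call adds an agent with conditional probability at least $\delta/2$. Comparison with a binomial variable of mean $2000n\cdot\delta/2=n$ gives the claim. Call the agents reached in phase I *coloured*. For each of them, choose a colour $\beta(i)\in B$ from which she was reached in that phase.

(b) *Phase III contains a call between two members of $B$ who take part in no other call of the window.* The expected number of such calls is $(\delta^2e^{-4L}+o(1))n$. Changing one call changes this number by at most $4$, so McDiarmid's inequality applies.

(c) *At least $4\delta n$ calls in phase II are good.* Here a call is *good* if both parties are coloured and its receiver takes part in no other call of phases II and III. Given a phase I satisfying (a), the expected number is at least $(e^{-4}/4-o(1))n$, and $e^{-4}/4>4\delta$. Again one call changes the number by at most $4$.

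(d) *Fewer than $3\delta n$ good calls are spoiled.* Here a good call $a\triangleright b$ is *spoiled* if some $j\ne b$ is reached in the window from both $\beta(a)$ and $\beta(b)$.

To prove (d), choose $\eta$ with $\eta^\delta=1/4$, and put
$$\Gamma(a)=\mathrm{out}(\mathrm{in}(\mathrm{out}(\mathrm{in}(\{a\})))).$$
By four applications of Lemma 4.6, it is overwhelming that $|\Gamma(a)|\le\eta n$ for all $a$. For a set $J$ of times, let $\Gamma_J(a)\subseteq\Gamma(a)$ be defined in the same way after deleting the calls at times in $J$.

Suppose that at least $3\delta n$ good calls are spoiled, and choose a witness $j$ for each. The receiver of a good call never sends afterwards. So the only good call that can occur in a chain ending at $j$ is the good call received by $j$, which is unique if it exists. Draw an arrow from the spoiled call to that call.

This graph has no loops and has out-degree at most one, so it is 3-colourable. Thus some set $J$ of at least $\delta n$ times of spoiled calls contains no arrow. For every call $a\triangleright b$ at a time in $J$, the chains from $\beta(a)$ and $\beta(b)$ to its witness survive the deletion of $J$. So do the chains of phase I. Hence $b\in\Gamma_J(a)$.

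Now fix $J$ and condition on the calls outside it. If all $|\Gamma_J(a)|\le\eta n$, the calls at times in $J$ satisfy $b\in\Gamma_J(a)$ independently, each with probability at most $(\eta n-1)/(n-1)\le\eta$. Summing over the at most $2^n$ choices of $J$ gives $2^n\eta^{\delta n}=2^{-n}$. This proves (d).

Assume (a)–(d), and stop just after the call in (b). By Lemma 4.5(1) and (2), every agent is now a source. At least $\delta n$ agents have received an unspoiled good call. By Lemma 4.5(3), each such agent $b$ has $b\not\preceq j$ for all $j\ne b$. So the secret of which she is a source is private. ∎

*Proof of Theorem 3.8.* **Lower bound.** The initial configuration is scattered. Let $c_0$ be the constant for Lemma 4.7. Apply that lemma at successive returns to a scattered configuration. With probability tending to $1$, there are at least $e^{c_0n/2}$ returns. In a scattered configuration the sets $X_i$ are not all equal, and once they are equal they stay equal. By Corollary 3.5, $\tau_n\ge e^{c_0n/2}$ with probability tending to $1$.

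**Upper bound.** Consider a block of $n-1$ calls in which no sender takes part in a later call of the block. Such a block has probability
$$\prod_{k=2}^n\frac{k(k-1)}{n(n-1)}\ge e^{-2n}.$$
By Lemma 3.3(3), it puts the one agent who has not sent above everyone. She stays there, and everyone later reached from her joins her level. Reaching all agents takes an expected
$$\sum_{k=1}^{n-1}\frac{n(n-1)}{k(n-k)}=O(n\log n)$$
calls. So $\mathbb E\,\tau_n\le ne^{2n}+O(n\log n)$, and Markov's inequality gives the bound.

**Intersection.** Here it suffices that a fixed agent is reached from everyone and then reaches everyone. By reversal, the two waiting times have the same distribution, whose mean is the sum above. ∎

### 4.3 Undecidability

A domino system has a finite set $D$ of tiles and horizontal and vertical matching relations $\mathsf H,\mathsf V\subseteq D^2$. We use the theorem of Gurevich and Koryakov [12] (see also [6, §3.1]): the systems that do not tile $\mathbb N^2$ are recursively inseparable from those that tile some torus $\mathbb Z_m^2$.

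Take agents $a,b,c,u$, atoms $o,\mathit{up},\mathit{dn},d,h_0,h_1$, and an atom for each tile. Put $\alpha_0=a\triangleright c$ and $\alpha_1=b\triangleright c$. Abbreviate
$$\Diamond\varphi=\hat K_a\big(\mathit{up}\wedge\hat K_b(\mathit{dn}\wedge\hat K_ao\wedge\varphi)\big),\qquad\Box=\neg\Diamond\neg,$$
$$\mu_t=\hat K_a(o\wedge\hat K_ct),\qquad t^k=[\alpha_k]\mu_t,\qquad\mathit{par}_1=\hat K_a\hat K_cd,\qquad\mathit{par}_0=\neg\mathit{par}_1 .$$
An $a$-cell will store two adjacent tiles, on tracks $0$ and $1$. The call $\alpha_k$ erases the parity and the track other than $k$.

Let $\gamma$ say that $\hat K_ao$ implies all of the following, for $k=0,1$:

- (T1) exactly one of the formulas $t^k$, $t\in D$, holds;
- (T2) $\mathit{par}_k\to\bigvee_{(s,t)\in\mathsf H}(s^k\wedge t^{1-k})$;
- (T3) $\Diamond\top\wedge(\mathit{par}_k\to\Box\mathit{par}_k)\wedge\bigwedge_{s\in D}\big(s^k\to\Box\bigvee_{(s,t)\in\mathsf V}t^k\big)$.

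Finally, put
$$\zeta=\bigwedge_{k=0,1}\Big(h_k\to\hat K_ao\wedge\mathit{par}_k\wedge[\alpha_{1-k}][a\triangleright b]\hat K_bh_{1-k}\Big),$$
$$\theta=[u\triangleright a][u\triangleright b]\,(K_u\gamma\wedge h_0\wedge K_b\zeta).$$

**Lemma 4.8.** If $\theta$ is satisfiable, the system tiles $\mathbb N^2$.

*Proof.* Let $M,w\models\theta$, and let $N$ be the model after the two calls from $u$. Let $X$ be the truth set of $K_u\gamma$ in $N$. Since $R_u$ never changes, $X$ is also the truth set of $K_u[u\triangleright a][u\triangleright b]\gamma$ in $M$ and of $K_u[u\triangleright b]\gamma$ in $M|_{u\triangleright a}$. By Lemma 2.4(2), it is closed under $\equiv_u$ in both models. Hence it is closed under the relations $R_a$ and $R_b$ of $N$.

Work in $N$ and fix $m$. A *column* is a sequence $x_0,\dots,x_m$ in which each step follows the path described by $\Diamond$. Let $x\in R_b[w]$ satisfy $h_k$. By $\zeta$ and (T3), a column starts at $x$, and every such column satisfies $\mathit{par}_k$ throughout. By (T1)–(T3), its tracks $k$ and $1-k$ form the left and right halves of a correctly tiled strip of width two.

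Take any such column, and let $t_0,\dots,t_m$ be its right half. The model $N|_{\alpha_{1-k}}$ has the same $R_a$ and $R_b$ as $N$. In it, $x$ satisfies
$$\chi=\mu_{t_0}\wedge\Diamond(\mu_{t_1}\wedge\Diamond(\cdots\wedge\Diamond\mu_{t_m})).$$
By $\zeta$, some $y\in R_b[w]$ satisfies $h_{1-k}$ and has $y\equiv_ax$ in that model. As $\chi$ is a conjunction of $\hat K_a$-formulas, it holds at $y$. So a column from $y$ has $t_0,\dots,t_m$ as its left half.

Starting at $w$ and iterating, we tile $\mathbb N\times\{0,\dots,m\}$. Since $m$ was arbitrary, König's lemma gives a tiling of $\mathbb N^2$. ∎

**Lemma 4.9.** If the system tiles a torus, $\theta$ has a finite model.

*Proof.* Let $f:\mathbb Z_m^2\to D$ be a tiling. By doubling the period we may take $m$ even. For each position $g$, create a state $(p,g)$ for each $p\in\{o,\mathit{up},\mathit{dn},d,h_0,h_1\}$, and states $(t,0,g)$ and $(t,1,g)$ for each tile $t$. A state satisfies only the atom in its first component.

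All agents other than $a,b,c$ have the universal relation. For $g=(i,j)$ and $k=i\bmod2$, the non-singleton cells of $a,b,c$ are as follows.

- For $a$: the states $(p,g)$ with $p\in\{o,\mathit{up},\mathit{dn},h_0,h_1\}$, together with all $(t,0,g)$.
- For $b$: the set $\{(o,g)\}\cup\{(t,1,g):t\in D\}$, and the pair $\{(\mathit{up},g),(\mathit{dn},(i,j+1))\}$. There are two further cells. The cell $B_0$ contains all states $(h_l,(i',j'))$ with $l\equiv i'\pmod 2$, and $B_1$ contains the remaining $h$-states.
- For $c$: the states $(o,g)$, $(f(i,j),k,g)$ and $(f(i+1,j),1-k,g)$, together with $(d,g)$ if $k=1$.

The calls from $u$ change nothing. The formula $\hat K_ao$ holds exactly on the listed $a$-cells, and $\mathit{par}_k$ holds on the one at $g$.

Consider the call $\alpha_l$. In the $c$-cell of $(o,g)$, the state on track $l$ is related to $(o,g)$ by the sender's relation. Each remaining state forms a singleton cell of the sender, and its atom differs from $o$ and from that of any other remaining state. So after the call, the only non-singleton $c$-cells are the pairs $\{(o,g),(t,l,g)\}$. Here $t$ is the tile in row $j$ of whichever of the columns $i,i+1$ has parity $l$. Thus $t^l$ holds at $g$ for exactly this tile, and $\gamma$ holds everywhere.

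Fix $k$ and put $l=1-k$. Exchange the positions $(i,j)$ and $(i+1,j)$ for all $i$ of parity $k$. After $\alpha_l$, both positions show the tile $f(i+1,j)$. The exchange therefore induces an automorphism of the updated model, which swaps $B_0$ and $B_1$. Consequently
$$(h_k,(i,j))\equiv_a(h_l,(i+1,j))$$
in that model. Both states lie in $B_0$, so they stay $b$-related after $a\triangleright b$. Hence $\zeta$ holds throughout $B_0$, and $\theta$ holds at $(h_0,(0,0))$. ∎

*Proof of Theorem 3.9.* The formula $\theta$ is computable from the domino system. By Lemmas 4.8 and 4.9, a decision procedure for validity on the class would separate the two recursively inseparable sets.

Finite satisfiability is recursively enumerable. Indeed, in a finite model, the atoms outside a given formula can be replaced by finitely many that induce the same partition, and truth is then computable. If finite validity were recursively enumerable too, it would be decidable. ∎

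## 5 Related Work

### 5.1 Pooling Formulas and Pooling Partitions

The gap between intersection and communicable knowledge was studied by van der Hoek, van Linder and Meyer [15], Gerbrandy [11] and Roelofsen [20]. The role of bisimulation in that gap, which underlies Definition 2.3, comes from this literature. Galimullin and Kuijer [9] compare twelve notions of distributed knowledge, some with turn-taking. Their messages are evaluated in the original model, so the loss in Example 1.1 does not occur. The loss of expressive power caused by an update is familiar from public announcements, where it motivates adding memory [3].

Dynamic intersection is treated in [1, 4], and asynchronously in [2]. The logic of public intersection calls is decidable [4], in contrast with Theorem 3.9. The operator $[a\triangleright b]$, the protocol of Example 3.6 and the questions we address are due to Dong [8].

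### 5.2 Gossip and Consensus

Classical gossip is surveyed in [14], and the study of random calls goes back to Moon [18]. Limits on higher-order knowledge in gossip, such as [7], arise from uncertainty about which calls took place. Our calls are public.

Long dialogues and failures of consensus are known when agents report a fixed summary of their information, such as a posterior probability [10] or a decision [19]. Parikh and Krasucki [19] also use a cycle of three agents. In our setting senders withhold no formula, and the delay comes from changes in what formulas express.

### 5.3 Methods

Lemma 4.3 uses the standard way of realizing an access structure by sharing a secret separately for each authorized set; see [16]. Lemma 4.4 adds the step that makes these shares expressible until a given call. In Lemma 4.8, passing a word alternately through two partial views follows the pattern of lower bounds for knowledge and time [13]. Here the two views are produced by two alternative calls.

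## 6 Conclusions

For public calls with bisimulation-invariant messages, everything static that a protocol guarantees follows from a hierarchy among the agents, and a finite gossip process computes that hierarchy exactly. A planned protocol guarantees consensus in $2n-2$ calls, while random calls need exponentially many. With four agents, reasoning across protocols is undecidable.

Several questions remain. Theorem 3.9 does not cover three agents, and we do not know whether validity over all models is recursively enumerable. Our countermodels grow quickly with the length of the sequence, which leaves open the convergence time as a function of model size. Finally, messages that contain distributed knowledge can distinguish bisimilar states, and would need a different analysis.
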